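# Convergence of the adaptive truncated Langevin algorithm without assumptions on the acceptance rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atchadé's adaptive Metropolis adjusted Langevin algorithm with truncated drift (T-MALA) tunes a scale and a covariance matrix together. Its convergence theorem assumes that the stationary acceptance rate crosses the prescribed level exactly once, and Atchadé conjectured that this is unnecessary. We prove the conjecture for targets with super-exponential tails and regular contours, for all but at most two values of the projection radius, and for step sizes with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2\log(e+1/\gamma_n)<\infty$. A mixed normal central limit theorem follows. Examples show that the limit can be random, and that the acceptance rate can equal the prescribed level on a whole interval. In the second example, with suitable projection bounds, the scale fails to converge with positive probability whenever $\gamma_n\downarrow0$ and $\sum\gamma_n^2=\infty$. For steps of order $n^{-\lambda}$, the condition $\lambda>1/2$ is therefore sharp.

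**Key words:** adaptive Markov chain Monte Carlo, Langevin algorithm, stochastic approximation, non-isolated equilibria, semiconcavity.

## 1 Introduction

An adaptive MCMC algorithm learns its proposal from its own output. A standard scheme estimates the target covariance, as in Haario et al. (2001), while steering a scale $\sigma_n$ towards a prescribed acceptance rate $\bar\tau$. Atchadé (2006, Theorem 2.1) analysed this scheme for the T-MALA. His proof that $\sigma_n$ converges requires the stationary acceptance rate $\tau$ to cross $\bar\tau$ once, from above. In his Remark 2.2 he notes that this may fail, and suggests that $\sigma_n$ converges nonetheless.

Later work gives part of the answer. General stochastic approximation theory yields convergence to a set of equilibria (Andrieu et al. (2005)), which is enough when the roots of $\tau=\bar\tau$ contain no interval. The closest result is that of Atchadé and Fort (2012, Sections 2.6–2.7 of the arXiv version). They obtain a random limit and a central limit theorem without uniqueness of the root, for a Langevin algorithm that adapts the scale alone. Vihola (2011) proves stability and a strong law for joint adaptation of the random walk algorithm, but not convergence of the scale. Tadić (2015) treats non-isolated equilibria of gradient recursions under a Łojasiewicz inequality.

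The remaining difficulty is joint adaptation on an interval of roots. There the scale has no restoring force, and it is pushed by the error in the covariance estimate. These pushes have typical size $\gamma_n^{3/2}$, which is not summable for $\gamma_n=n^{-\lambda}$ with $\lambda\le2/3$. For smooth dynamics one would compose the iterates with the limit map of the mean flow, as in Katzenberger (1991). Here the Metropolis minimum prevents us from assuming that smoothness. We use instead that $\tau$ is always semiconcave. This gives a one-sided Taylor bound for the limit map, and one side is enough to forbid repeated upcrossings. We also show that intervals of roots do occur.

Section 2 states the convergence theorem and Section 3 the examples. The proofs are in Section 4.

## 2 The adaptive T-MALA

Let $\pi$ be a positive $C^1$ density on $\mathbb R^d$. For $\delta>0$ put
$$D(x)=\frac{\delta\,\nabla\log\pi(x)}{\max(\delta,|\nabla\log\pi(x)|)}.$$
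For $\theta=(\sigma,\Lambda)$ with $\sigma>0$ and $\Lambda$ positive definite, let $q_\theta(x,\cdot)$ be the density of $N(x+\frac{\sigma^2}2D(x),\sigma^2\Lambda)$. Set
$$\alpha_\theta(x,y)=\min\Big(1,\frac{\pi(y)q_\theta(y,x)}{\pi(x)q_\theta(x,y)}\Big),\qquad \tau(\theta)=\iint\pi(x)q_\theta(x,y)\alpha_\theta(x,y)\,dx\,dy.$$
The associated Metropolis–Hastings kernel is denoted by $P_\theta$.

### 2.1 The algorithm

Fix $0<\varepsilon_1<A_1$, $\varepsilon_2>0$ and $\bar\tau\in(0,1)$, for example $\bar\tau=0.574$. Matrices carry the Frobenius norm. Let $\Pi_0$ be the projection onto $[\varepsilon_1,A_1]$. Let $\Pi$ be the projection onto the centred ball of radius $A_1$, for vectors or symmetric matrices. The step sizes $\gamma_n\in(0,1]$ are deterministic.

**Algorithm 2.1** (Atchadé (2006)).

1. Start from $X_0=x_0$, $\sigma_0\in[\varepsilon_1,A_1]$, $|\mu_0|\le A_1$, and a positive semidefinite $\Gamma_0$ with $|\Gamma_0|\le A_1$.
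2. At time $n$ put $\theta_n=(\sigma_n,\Gamma_n+\varepsilon_2I)$ and draw $Y_{n+1}\sim q_{\theta_n}(X_n,\cdot)$. With probability $\alpha_{n+1}=\alpha_{\theta_n}(X_n,Y_{n+1})$ let $X_{n+1}=Y_{n+1}$, and otherwise let $X_{n+1}=X_n$.
3. Update
$$\begin{aligned}\sigma_{n+1}&=\Pi_0\big(\sigma_n+\gamma_n(\alpha_{n+1}-\bar\tau)\big),\\ \mu_{n+1}&=\Pi\big(\mu_n+\gamma_n(X_{n+1}-\mu_n)\big),\\ \Gamma_{n+1}&=\Pi\big(\Gamma_n+\gamma_n((X_{n+1}-\mu_n)(X_{n+1}-\mu_n)'-\Gamma_n)\big).\end{aligned}$$

### 2.2 Convergence of the algorithm

We keep Atchadé's condition on the target, which is due to Jarner and Hansen (2000).

**Assumption A1.**
$$\lim_{|x|\to\infty}\frac x{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad \limsup_{|x|\to\infty}\frac x{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0.$$

His Assumption A2 is dropped, and his Assumption A3 is replaced by the following. Write $\omega(t)=t^2\log(e+1/t)$, with $\omega(0)=0$.

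**Assumption A3′.** $\sum\gamma_n=\infty$ and $\sum\omega(\gamma_n)<\infty$.

Let $\mu_\pi$ and $\Sigma_\pi$ be the mean and covariance of $\pi$. Define
$$S(\mu)=\Sigma_\pi+(\mu_\pi-\mu)(\mu_\pi-\mu)',\quad \mu_*=\Pi\mu_\pi,\quad\Gamma_*=\Pi S(\mu_*),\quad\Lambda_*=\Gamma_*+\varepsilon_2I.$$
Call $A_1$ *critical* if $A_1=|\mu_\pi|$ or $A_1=|S(\mu_*)|$. Since $|S(\mu_*)|$ is nonincreasing in $A_1$, each target has at most two critical values.

Let $\mathcal Z$ consist of the roots of $\tau(\cdot,\Lambda_*)=\bar\tau$ in $[\varepsilon_1,A_1]$, together with $\varepsilon_1$ if $\tau(\varepsilon_1,\Lambda_*)<\bar\tau$, and $A_1$ if $\tau(A_1,\Lambda_*)>\bar\tau$. Put $V=(\sup\pi)/\pi$ and $\|f\|_a=\sup|f|/V^a$.

**Theorem 2.1.** *Assume (A1) and (A3′).*

*(i) Almost surely $\mu_n\to\mu_*$ and $\Gamma_n\to\Gamma_*$. If $\|f\|_a<\infty$ for some $a\in(0,1)$, then $n^{-1}\sum_{k<n}f(X_k)\to\pi(f)$ almost surely.*

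*Suppose also that $A_1$ is not critical, or that $\mathcal Z$ has empty interior.*

*(ii) Almost surely $\sigma_n$ converges to a random variable $\sigma_\infty\in\mathcal Z$.*

*(iii) If $\|f\|_a<\infty$ for some $a\in(0,1/2)$, then*
$$n^{-1/2}\sum_{k<n}\big(f(X_k)-\pi(f)\big)\longrightarrow v_f(\sigma_\infty,\Lambda_*)^{1/2}\,\mathcal N\quad\text{stably in law}.$$
*Here $v_f(\theta)$ is the asymptotic variance of $f$ under $P_\theta$, and $\mathcal N$ is standard normal and independent of $\sigma_\infty$.*

**Remark 2.1.**

1. Atchadé's (A2) requires $|\mu_\pi|,|\Sigma_\pi|\le A_1$ and a single crossing at some $\sigma_{opt}$. It gives $\Gamma_*=\Sigma_\pi$ and $\mathcal Z=\{\sigma_{opt}\}$. His step sizes, $\gamma_n=O(n^{-\lambda})$ with $\lambda>1/2$ and implicitly $\sum\gamma_n=\infty$, satisfy (A3′). So part (ii) of his theorem is a special case. We do not revisit his bound on the marginal law of $X_n$.
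2. The main contribution is (ii). Part (i) and the passage from (ii) to (iii) use the martingale method of Andrieu and Moulines (2006).
3. The proof uses only that $D$ is bounded and measurable. It therefore covers the random walk algorithm, and it is unchanged if the drift is $\Lambda D$.
4. We do not settle the case where $A_1$ is critical and $\mathcal Z$ contains an interval.

The proof rests on two properties of the kernels. The first is essentially Propositions 2.1 and 2.2 of Atchadé (2006). Let $\mathcal C$ be any compact convex set of parameters $\theta$.

**Proposition 2.1.** *Assume (A1) and let $0<a<1$. There are $\rho<1$ and $C<\infty$ such that, for $\theta,\theta'\in\mathcal C$,*
$$P_\theta V^a\le\rho V^a+C,\qquad\|P^k_\theta f-\pi(f)\|_a\le C\rho^k\|f\|_a,$$
$$\|P^k_\theta f-P^k_{\theta'}f\|_a\le Ck\rho^k|\theta-\theta'|\,\|f\|_a.$$
*Moreover $\int\alpha_\theta(x,y)q_\theta(x,y)\,dy$ is Lipschitz in $\theta\in\mathcal C$, uniformly in $x$.*

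**Proposition 2.2.** *On $\mathcal C$ the function $\tau$ is Lipschitz and semiconcave: $\tau(\theta)-C|\theta|^2$ is concave for some $C$.*

## 3 Two examples

Both examples have $d=1$ and use the truncated Langevin drift. The level $\bar\tau\in(0,1)$ is arbitrary. The first shows that a deterministic limit cannot be expected.

**Proposition 3.1.** *For every $m$ there are a real-analytic target satisfying (A1), constants $\delta,\varepsilon_1,\varepsilon_2,A_1$ with $|\mu_\pi|,\Sigma_\pi<A_1$, and $m$ disjoint intervals with the following property. For every starting point and all step sizes satisfying (A3′), $\sigma_\infty$ falls in each interval with positive probability.*

The second produces an interval of roots and shows that square summability is necessary.

**Theorem 3.1.** *(i) There are a target satisfying (A1) and constants $\delta,\varepsilon_1,\varepsilon_2,A_1$ with $|\mu_\pi|,\Sigma_\pi<A_1$ for which $\mathcal Z$ contains a nondegenerate interval.*

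*(ii) There are a target satisfying (A1) and constants with $\mu_\pi=0$ and $A_1<\Sigma_\pi$, so that $A_1$ is not critical, with the following property. For every starting point and every nonincreasing $\gamma_n\to0$ with $\sum\gamma_n^2=\infty$, the sequence $\sigma_n$ fails to converge with positive probability.*

Take $\gamma_n=c(n+1)^{-\lambda}$ with $c,\lambda\in(0,1]$. Then $\sigma_n$ converges almost surely for all targets satisfying (A1) and all constants with non-critical $A_1$ **if and only if $\lambda>1/2$**. For general monotone step sizes, a logarithm separates our sufficient condition from the necessary one.

## 4 Proofs of the results

Constants $c,C$ may change from line to line, and $(\mathcal F_n)$ is the filtration of the algorithm. Under (A1), $\pi$ decays faster than any exponential. Hence $\pi(V^a)<\infty$ for $a<1$, and polynomials have finite norm $\|\cdot\|_a$ for $a>0$.

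Because $D$ is bounded, there are positive multiples $g_\pm$ of centred Gaussian densities such that, on $\mathcal C$,
$$g_-(y-x)\le q_\theta(x,y)\le\frac{g_+(y-x)}{1+|y-x|^4},\qquad|\partial_\theta^i\log q_\theta(x,y)|\le C(1+|y-x|^2),\quad i=1,2.\tag{4.1}$$

### 4.1 Proof of Proposition 2.1

We follow the argument of Jarner and Hansen (2000). Put $r=\pi(y)/\pi(x)$. By (4.1), $\alpha_\theta q_\theta$ lies between $\min(1,r)g_-$ and $\min(1,r)g_+$. Hence
$$\frac{P_\theta V^a(x)}{V^a(x)}\le1-\int\min(1,r)g_-(y-x)\,dy+\int\min(r^{-a},r^{1-a})g_+(y-x)\,dy.$$
The right side is bounded in $x$.

By the second part of (A1), there is $\epsilon>0$ such that, for large $|x|$, the map $t\mapsto\pi(x-te)$ increases on $[0,1]$ for all unit vectors $e$ within $\epsilon$ of $x/|x|$. So the first integral stays away from $0$ as $|x|\to\infty$.

The second integral tends to $0$. Its part outside $B(x,R)$ is uniformly small for large $R$. Inside $B(x,R)$, the radial derivative of $\log r$ is at most $-M_x$, where $M_x\to\infty$. Polar coordinates about the origin bound this part by $C_R/M_x$. The drift inequality follows.

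On any ball, (4.1) gives a minorization by Lebesgue measure, uniformly in $\theta$. Harris's theorem (Hairer and Mattingly (2011)) states that a drift inequality, with a minorization on a large enough sublevel set, implies geometric convergence in the weighted norm. Its constants depend only on those in the two conditions. This gives the second bound, after increasing $\rho$.

By (4.1), $|\alpha_\theta q_\theta-\alpha_{\theta'}q_{\theta'}|\le C|\theta-\theta'|\min(1,r)g_+$. This gives the last assertion. Since $\min(1,r)r^{-a}\le1$, it also gives the third bound for $k=1$. For general $k$ use
$$P_\theta^k-P_{\theta'}^k=\sum_{i<k}(P_\theta^i-\pi)(P_\theta-P_{\theta'})(P_{\theta'}^{k-1-i}-\pi).\qquad\square$$

### 4.2 Proof of Proposition 2.2

We have
$$\tau(\theta)=\iint\min\{\pi(x)q_\theta(x,y),\pi(y)q_\theta(y,x)\}\,dx\,dy.$$
By (4.1), the first two $\theta$-derivatives of both entries are bounded by the integrable function $C(\pi(x)+\pi(y))g_+(y-x)$. A minimum of two functions inherits their common Lipschitz and semiconcavity constants. Integrating finishes the proof. $\square$

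### 4.3 Proof of Theorem 2.1

Write $\eta=(\mu,\Gamma)$ and $\vartheta=(\sigma,\eta)$. Let $\gamma_nH_{n+1}$ be the increment of $\vartheta_n$ before projection. Then $E(H_{n+1}\mid\mathcal F_n)=G_{\vartheta_n}(X_n)$ for a function $G_\vartheta$ with
$$\pi(G_\vartheta)=h(\vartheta):=\big(\tau(\theta)-\bar\tau,\ \mu_\pi-\mu,\ S(\mu)-\Gamma\big).$$
By Proposition 2.1, $\vartheta\mapsto G_\vartheta$ is bounded and Lipschitz for $\|\cdot\|_{1/8}$. Put $U_n=V^{1/8}(X_n)+V^{1/8}(X_{n+1})$. Then $|H_{n+1}|\le CU_n$, and the drift inequality gives
$$E(U_n^4\mid\mathcal F_N)\le CV^{1/2}(X_N),\qquad n\ge N.\tag{4.2}$$

The first lemma is the Poisson equation decomposition of Benveniste et al. (1990), in a form that needs no regularity of $(\gamma_n)$. With $\rho$ as in Proposition 2.1 for $a=1/8$, fix $\rho_1\in(\rho,1)$ and put $\tilde\gamma_n=\sup_{k\ge0}\rho_1^k\gamma_{n+k}$.

**Lemma 4.1.** *Assume (A1), and let $\Phi(\vartheta)$ be a linear map that is Lipschitz in $\vartheta$. Then*
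$$\gamma_n\Phi(\vartheta_n)\big(H_{n+1}-h(\vartheta_n)\big)=m_{n+1}+e_n-e_{n+1}+r_{n+1},\tag{4.3}$$
*where $(m_n)$ are martingale differences, $(e_n)$ is adapted, and*
$$|m_{n+1}|+|e_n|\le C\tilde\gamma_nU_n,\qquad|r_{n+1}|\le C\tilde\gamma_n^2U_n^2.$$
*Under (A3′), almost surely, the series with terms (4.3) converges, $\sum\tilde\gamma_n^2U_n^2<\infty$ and $\sum\omega(|m_n|)<\infty$.*

*Proof.* Put $\bar G_\vartheta=\Phi(\vartheta)(G_\vartheta-h(\vartheta))$ and $u_{n,\vartheta}=\sum_{k\ge0}\gamma_{n+k}P_\theta^k\bar G_\vartheta$. Then $u_{n,\vartheta}=\gamma_n\bar G_\vartheta+P_\theta u_{n+1,\vartheta}$. By Proposition 2.1, the norm $\|u_{n,\vartheta}\|_{1/8}$ and the Lipschitz constant of $\vartheta\mapsto u_{n,\vartheta}$ are at most $C\tilde\gamma_n$. Take
$$\begin{aligned}e_n&=u_{n,\vartheta_n}(X_n),\qquad r_{n+1}=(u_{n+1,\vartheta_{n+1}}-u_{n+1,\vartheta_n})(X_{n+1}),\\ m_{n+1}&=\gamma_n\Phi(\vartheta_n)\big(H_{n+1}-G_{\vartheta_n}(X_n)\big)+u_{n+1,\vartheta_n}(X_{n+1})-P_{\theta_n}u_{n+1,\vartheta_n}(X_n).\end{aligned}$$
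The identity and the bounds follow, using $\tilde\gamma_{n+1}\le\tilde\gamma_n/\rho_1$.

The ratio $\omega(t)/t$ increases, so $\omega(\tilde\gamma_n)\le\sum_k\rho_1^k\omega(\gamma_{n+k})$. This is summable under (A3′). The ratio $\omega(t)/t^2$ decreases, so $\omega(|m_{n+1}|)\le CU_n^2\omega(\tilde\gamma_n)$. Now apply (4.2) and the $L^2$ martingale convergence theorem. $\square$

For the rest of this subsection assume (A1) and (A3′). We treat the two blocks of $\eta$ together, letting $(v_n,v_*,s_n,s)$ stand for
$$(\mu_n,\mu_*,\mu_\pi,\mu_\pi)\qquad\text{or}\qquad(\Gamma_n,\Gamma_*,S(\mu_n),S(\mu_*)).$$
In both cases $v_*=\Pi s$ and the mean field is $s_n-v_n$.

**Lemma 4.2.** *In each block, almost surely, $v_n\to v_*$ and*
$$\sum\gamma_n\big\{|v_n-v_*|^2+2(|s|-A_1)^+(A_1-|v_n|)\big\}<\infty.$$

*Proof.* Let $\Delta_n$ be the expression in braces. Since $(v_*-v_n)\cdot(s-v_*)\ge(|s|-A_1)^+(A_1-|v_n|)$, we have
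$$2(v_n-v_*)\cdot(s_n-v_n)\le-\Delta_n+|s_n-s|^2.$$
The map $\Pi$ is nonexpansive. Expanding the square and using Lemma 4.1 gives
$$|v_{n+1}-v_*|^2\le|v_n-v_*|^2-\gamma_n\Delta_n+\gamma_n|s_n-s|^2+c_n,$$
where $\sum c_n$ converges almost surely.

For the first block, $s_n=s$. Thus $\sum\gamma_n\Delta_n<\infty$ and $|v_n-v_*|$ converges. The limit is $0$ because $\sum\gamma_n=\infty$. For the second block, $|s_n-s|\le C|\mu_n-\mu_*|$, so $\sum\gamma_n|s_n-s|^2<\infty$ and the same argument applies. $\square$

**Lemma 4.3.** *Almost surely, $\tau(\cdot,\Lambda_*)=\bar\tau$ on $(\liminf\sigma_n,\limsup\sigma_n)$, and if $\sigma_n$ converges then its limit is in $\mathcal Z$.*

*Proof.* Fix a path on which $\Gamma_n\to\Gamma_*$ and $\sum\gamma_n(\alpha_{n+1}-\tau(\theta_n))$ converges. Suppose $t<A_1$ and $\tau(t,\Lambda_*)>\bar\tau$. There are a neighbourhood $I$ of $t$ and $c>0$ such that, whenever $\sigma_n\in I$ for $i\le n<j$,
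$$\sigma_j-\sigma_i\ge c\sum_{i\le n<j}\gamma_n-o(1)\qquad(i\to\infty).$$
So $\sigma_n$ cannot converge to $t$. Its increments vanish, so it also cannot cross a neighbourhood of $t$ downwards infinitely often. The case $t>\varepsilon_1$, $\tau(t,\Lambda_*)<\bar\tau$ is symmetric. $\square$

The next lemma is the main step.

**Lemma 4.4.** *Suppose $A_1$ is not critical. Let $\varepsilon_1<a<b<A_1$, and suppose $\tau(\cdot,\Lambda_*)=\bar\tau$ on a neighbourhood of $[a,b]$. Then*
$$P(\liminf\sigma_n<a,\ \limsup\sigma_n>b)=0.$$

*Proof. Step 1: coordinates that do not see the projection.* For a block with $|s|<A_1$ let $\psi(v)=v$. For a block with $|s|>A_1$ let $\psi$ be a smooth map equal to $A_1v/|v|$ for $|v|\ge A_1/2$. Let $\Psi$ act blockwise, and put $z_n=\Psi(\eta_n)-\eta_*$, where $\eta_*=(\mu_*,\Gamma_*)$. Superscripts will denote blocks.

Since $\eta_n\to\eta_*$ and $\gamma_nH_{n+1}\to0$, for all large $n$ we have $\Psi(\eta_{n+1})=\Psi(\eta_n+\gamma_nH^\eta_{n+1})$. Therefore
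$$z_{n+1}=z_n+\gamma_n\,d\Psi(\eta_n)H^\eta_{n+1}+O(\gamma_n^2U_n^2).\tag{4.4}$$
Put $\epsilon_n=|\eta_n-\eta_*|^2+|\eta_n-\eta_*-z_n|$. Lemma 4.2 gives $\sum\gamma_n\epsilon_n<\infty$.

The smooth field $d\Psi(\eta)h^\eta(\eta)$ vanishes at $\eta_*$, and its derivative there is block triangular. A diagonal block is $-I$ if $|s|<A_1$. Otherwise it is $-(|s|/A_1)T$, where $T$ is the orthogonal projector onto $v_*^\perp$. In the second case $\psi(v_n)$ eventually lies on the same sphere as $v_*$, so $(I-T)(\psi(v_n)-v_*)=O(\epsilon_n)$. Replacing $T$ by $I$, we obtain a deterministic matrix $B$, with real eigenvalues at least $1$, such that
$$d\Psi(\eta_n)h^\eta(\eta_n)=-Bz_n+O(\epsilon_n).\tag{4.5}$$
Also $\tau(\theta_n)=\tau(\sigma_n,\Lambda_*+z_n^\Gamma)+O(\epsilon_n)$.

*Step 2: comparison with a flow.* Let $\chi\ge0$ be smooth, equal to $1$ near $[a,b]\times\{0\}$, and supported in a small enough neighbourhood of that set. Put
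$$f(\sigma,z)=\chi(\sigma,z)\big(\tau(\sigma,\Lambda_*+z^\Gamma)-\bar\tau\big).$$
Then $f(\cdot,0)=0$. By Proposition 2.2, and because $\chi$ is smooth and nonnegative, $f$ is globally Lipschitz and semiconcave. Let $\varphi_t$ be the flow of the Lipschitz field $(f(\sigma,z),-Bz)$.

Apply Lemma 4.1 with $\Phi=\operatorname{diag}(1,d\Psi)$, and set $\xi_n=(\sigma_n,z_n)+e_n$. Note that $e_n\to0$. If $n$ is large and the first coordinate of $\xi_n$ is in $[a,b]$, then $\Pi_0$ is inactive and $\chi(\sigma_n,z_n)=1$. For these $n$, (4.3)–(4.5) give
$$\xi_{n+1}=\varphi_{\gamma_n}(\xi_n)+m_{n+1}+O(\beta_n),\qquad\beta_n=\tilde\gamma_n^2U_n^2+\gamma_n\epsilon_n.$$
The sequence $\beta_n$ is summable. It absorbs both the Euler error $O(\gamma_n^2)$ and the term $O(\gamma_n|e_n|)$.

*Step 3: upcrossings.* Take $W$ and $Q$ from Lemma 4.5 below. Since $W$ is Lipschitz and invariant under the flow, for the same $n$ we have
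$$W(\xi_{n+1})-W(\xi_n)\le Q(\varphi_{\gamma_n}(\xi_n))\cdot m_{n+1}+C\omega(|m_{n+1}|)+C\beta_n.$$
The factor multiplying $m_{n+1}$ is bounded and $\mathcal F_n$-measurable. By Lemma 4.1, the right side is therefore the general term of an almost surely convergent series.

On the event in the statement there are arbitrarily late $i<j$ such that the first coordinate of $\xi_n$ is below $a$ at time $i-1$, in $[a,b]$ for $i\le n<j$, and above $b$ at time $j$. Summing gives $W(\xi_j)-W(\xi_i)\le o(1)$. But $W(\sigma,z)=\sigma+O(|z|)$ and $\xi_i-\xi_{i-1}\to0$, so $W(\xi_j)-W(\xi_i)\ge b-a-o(1)$. This is a contradiction. $\square$

**Proof of Theorem 2.1.** Lemma 4.2 gives the limits of $\mu_n$ and $\Gamma_n$. If $\mathcal Z$ has empty interior, (ii) follows from Lemma 4.3. If $A_1$ is not critical, it follows from Lemma 4.3 and from Lemma 4.4 applied to all eligible rational $a,b$.

For the averages, put $\hat f_\theta=\sum_{k\ge0}(P_\theta^kf-\pi(f))$. It is bounded and Lipschitz in $\theta$ for $\|\cdot\|_a$. With $d_{k+1}=\hat f_{\theta_k}(X_{k+1})-P_{\theta_k}\hat f_{\theta_k}(X_k)$,
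$$\sum_{k<n}(f(X_k)-\pi(f))=\sum_{k<n}d_{k+1}+\hat f_{\theta_0}(X_0)-\hat f_{\theta_n}(X_n)+\sum_{k<n}(\hat f_{\theta_{k+1}}-\hat f_{\theta_k})(X_{k+1}).$$
The martingale differences $d_k$ and the boundary terms are bounded in $L^q$ for $1<q<1/a$. The $k$th term of the last sum has $L^1$ norm at most $C\gamma_k$, and $\sum_{k\ge1}\gamma_k/k<\infty$. The martingale strong law, the Borel–Cantelli lemma and Kronecker's lemma complete (i).

Now let $a<1/2$. Since $\sum_{k<n}\gamma_k=o(\sqrt n)$, only the martingale matters at scale $\sqrt n$. Its conditional variances are $w_{\theta_k}(X_k)$, where $w_\theta=P_\theta(\hat f_\theta^2)-(P_\theta\hat f_\theta)^2$. This function is Lipschitz in $\theta$ for $\|\cdot\|_{2a}$, and $\pi(w_\theta)=v_f(\theta)$.

Apply (i) to $V^{2a}$ and to $w_\theta$ for a countable dense set of $\theta$. With (ii), this gives
$$n^{-1}\sum_{k<n}w_{\theta_k}(X_k)\to v_f(\sigma_\infty,\Lambda_*)\quad\text{a.s.}$$
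The $L^q$ bound with $q>2$ gives the conditional Lindeberg condition. These are the hypotheses of the stable martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1), which proves (iii). $\square$

### 4.4 Proof of Proposition 3.1

Choose $1<s_1<s_1'<\dots<s_m<s_m'<\bar s$ with $\cos(s_j^2/2)=-1$ and $\cos(s_j'^2/2)=1$. For large $k$ take
$$\pi(x)\propto\exp\big(-k^4x^2/2+k^{-1}\cos(k^4x)\big),\quad\delta=k^2,\quad\varepsilon_1=\varepsilon_2=k^{-3},\quad A_1=\bar sk^{-3}.$$
Then (A1) holds, $\mu_\pi=0$ and $\Sigma_\pi\sim k^{-4}$.

Let $\sigma=sk^{-3}$, where $s$ is one of the chosen points. Let $X\sim\pi$, and let $Y$ be the proposal from $X$. The following estimates, as $k\to\infty$, are uniform in $\Lambda\in[\varepsilon_2,\varepsilon_2+A_1]$.

The law of $k^2X$ approaches $N(0,1)$ in total variation, so $\sin(k^4X)$ has an atomless limit law. Thus $D(X)=-k^2\operatorname{sign}\sin(k^4X)$ with probability tending to $1$. Consequently $k^4(Y-X)=\pm s^2/2+O_P(k^{-1/2})$. It follows that $\pi(Y)/\pi(X)\to1$ in probability. Also, with probability tending to $1$, $D(Y)=-D(X)$ if $s=s_j$, and $D(Y)=D(X)$ if $s=s_j'$.

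In the first case $q_\theta(Y,X)=q_\theta(X,Y)$. In the second case their ratio tends to $0$ in probability, because $\sigma\delta/\sqrt\Lambda\to\infty$. So $\tau\to1$ at $a_j=s_jk^{-3}$ and $\tau\to0$ at $b_j=s_j'k^{-3}$.

Fix a large $k$. Choose $\epsilon>0$ such that, for all the above $\Lambda$, we have $\tau>\bar\tau$ within $2\epsilon$ of $a_j$ and $\tau<\bar\tau$ within $2\epsilon$ of $b_j$. Take it so small that the intervals $I_j=[a_j-2\epsilon,b_j+2\epsilon]$ are disjoint and inside $(\varepsilon_1,A_1)$.

The function $\alpha_\theta(x,\cdot)$ is continuous, equals $1$ at $x$, and tends to $0$ at infinity. So at each step both of the following have positive conditional probability:

- a proposal within $2^{-n}$ of $X_n$ with $\alpha_{n+1}>(1+\bar\tau)/2$;
- a rejected proposal with $\alpha_{n+1}<\bar\tau/2$.

Use the first when $\sigma_n$ is below the midpoint of $I_j$, and the second otherwise. Since $\gamma_n\to0$ and $\sum\gamma_n=\infty$, the event $\{\sigma_N\in[a_j,b_j],\ |X_N-x_0|\le2\}$ has positive probability for every large $N$.

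Take $N$ so large that $\gamma_n<\epsilon$ for $n\ge N$, and condition on this event. By Lemma 4.1, (4.2) and Doob's inequality, for $N$ large the following has conditional probability at least $1/2$: all sums of $\gamma_n(\alpha_{n+1}-\tau(\theta_n))$ over consecutive indices $n\ge N$ are less than $\epsilon$ in absolute value. In that case an excursion out of $[a_j,b_j]$ starts within $\epsilon$ of it, meets an inward drift, and goes less than $\epsilon$ further. Hence $\sigma_\infty\in I_j$. $\square$

### 4.5 Proof of Theorem 3.1

The minimum defining $\tau$ has a kink in $\sigma$ whose location depends on the pair $(x,y)$. We distribute these kinks so as to make $\tau$ exactly constant on an interval.

Let $p$ be large, $\delta=24p$, $\Lambda=2$, and $u=2\sigma^2=1+v/p^2$ with $v\in[-1,1]$. Write $\pi\propto w=e^\ell$ and $b=D/4$, so $|b|\le6p$. Let $\phi_u$ be the $N(0,u)$ density, and put
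$$f(x,y,v)=\min\big\{w(x)\phi_u(y-x-ub(x)),\ w(y)\phi_u(x-y-ub(y))\big\}.$$
We seek $w$ with $\iint f\,dx\,dy=\bar\tau\int w$ on an interval of $v$. The logarithm of the ratio of the second entry to the first is
$$F=\ell(y)-\ell(x)-(y-x)(b(x)+b(y))-\tfrac u2\big(b(y)^2-b(x)^2\big).\tag{4.6}$$

**Step 1: a linear equation.** For continuous $k$ on $[-3,3]$ put
$$\mathcal Gk(v)=e^{5v/2}\int_{-3}^3\min(1,e^{16(t-v)})k(t)\,dt.$$
Let $E\in C^2[-1,1]$ and $g=e^{-5v/2}E$. Differentiation shows that $\mathcal Gk=E$ if and only if
$$k=-g'-\frac{g''}{16}\ \text{ on }[-1,1],\qquad\int_1^3k=g(1)+\frac{g'(1)}{16},\qquad\int_{-3}^{-1}e^{16t}k=-\frac{e^{-16}}{16}g'(-1).$$
For $E=1$ the three right sides are positive. So we can fix a positive Lipschitz $k_0$, piecewise linear outside $[-1,1]$, with $\mathcal Gk_0=1$.

There is also a linear map $(E,c)\mapsto\kappa=\mathcal S(E,c)$ such that $\kappa$ is continuous and supported in $[-2,2]$, and
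$$\mathcal G\kappa=E,\qquad\int\kappa=0,\qquad\int e^{16t}\kappa=c.$$
To construct it, define $\kappa$ on $[-1,1]$ by the formula above and extend it linearly to $0$ at $\pm2$. On each of $(-2,-1)$ and $(1,2)$, add multiples of two fixed tent functions with disjoint supports to adjust the two moments. Then
$$\|\kappa\|_\infty\le C(\|E\|_{C^2}+|c|),\qquad\operatorname{Lip}\kappa\le C(\|E\|_{C^2}+\operatorname{Lip}E''+|c|).\tag{4.7}$$

Call $\kappa$ *admissible* if it is Lipschitz, is supported in $[-2,2]$, has integral $0$, and satisfies $\|\kappa\|_\infty\le\frac12\min k_0$. Say that a family of functions $E_\kappa(v)$ has *size* $\epsilon$ if, for all admissible $\kappa$,
$$\|E_\kappa\|_{C^2}\le\epsilon,\qquad\operatorname{Lip}E_\kappa''\le\epsilon(1+\operatorname{Lip}\kappa).$$

**Step 2: a family of targets.** For admissible $\kappa$ put $k=k_0+\kappa$ and $y(t)=-3p+p^{-2}\int_{-3}^tk$. We define $\ell$ on four sets.

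- On $J=[0,p^{-2}e^{-12p^2}]$, let $\ell(x)=8px$. Then $b=2p$.
- On $K=y([-3,3])$, let $\ell(y(t))=8py(t)+16p^2+16t$. Then $\ell'=8p+16p^2/k>\delta$, so $b=6p$. Neither $K$, nor $y(t)$ for $|t|\ge2$, depends on $\kappa$.

Let $w_0$ correspond to $\kappa=0$. Define $N$ and $M$, both positive for large $p$, by
$$N=2|J|p^{-2}\phi_1(5p),\qquad(1-\bar\tau)M=\bar\tau\int_{J\cup K}w_0-N.$$
Let $\zeta>0$ be small, to be chosen after $p$.

- On $L=[1,1+M/\zeta]$, let $w=\zeta$.
- On the remaining set $T$, let $\ell$ be piecewise polynomial with finitely many pieces and independent of $\kappa$. Require that $\ell$ be $C^1$ on $\mathbb R$ and a strictly concave quadratic near $\pm\infty$, and that $\int_Tw\le\zeta$. This is achieved by letting $\ell$ drop steeply just outside $J$, $K$ and $L$.

Every such target satisfies (A1). Below, $C$ is independent of $p,\zeta,\kappa$, and $C_p$ is independent of $\zeta,\kappa$.

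**Step 3: five contributions to $\iint f$.**

(a) *$J\times K$ and $K\times J$.* For $x\in J$ and $y=y(t)$, (4.6) gives $F=16(t-v)$. With $z=y-x=-3p+O(p^{-2})$,
$$\log\frac{w(x)\phi_u(z-2pu)}{\phi_1(5p)}=8px-\frac{\log u}2-\frac{z^2}{2u}+2pz-2p^2u+\frac{25p^2}2=\frac{5v}2+O(1/p).$$
The error remains $O(1/p)$ after up to three derivatives in $v$ or one in $t$. By Lemma 4.6 below, the contribution divided by $N$ is $\mathcal Gk$ plus a term of size $C/p$.

(b) *$J\times J$ and $K\times K$.* Here $F$ does not depend on $v$. We have $w\le C$ on $J$ and $w\le Ce^{-8p^2}$ on $K$. The Gaussian factors are at most $Ce^{-2p^2}$ and $Ce^{-18p^2}$ respectively, and so are their first three $v$-derivatives. The contribution thus has $C^3$ norm at most $Cp^{-4}e^{-26p^2}\le CNe^{-3p^2/2}$.

(c) *$L\times L$.* This contributes $M-\zeta\int\min(|L|,|z|)\phi_u(z)\,dz$, which is $M$ plus a term of size $C\zeta$.

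(d) *Pairs $x\in T\cup L$, $y=y(t)$, and their mirror images, weighted by $\chi(t)$.* Here $\chi(t)=\min(1,3-|t|)$. For fixed $x$ we have $F=F_0(t)-cv$, with
$$F_0'=16+(2p-b(x))p^{-2}k,\qquad c=18-b(x)^2/(2p^2).$$
Apply Lemma 4.6 with $A=p^{-2}\chi(t)w(x)\phi_u(y(t)-x-ub(x))$. The integral over $t$ has size $C_pw(x)e^{-x^2/8}$. Integration over $x$ gives size $C_p\zeta$.

(e) *The rest, denoted $R(v)$.* It includes the pairs in (d) with weight $1-\chi$, and it does not depend on $\kappa$. Each pair involved has a point in $T$, or has one point in $L$ and one in $J\cup K$. Moreover
$$f\le C_p\min(w(x),w(y))e^{-(y-x)^2/8},\qquad\partial_v^2f\le C(1+|y-x|^4)f,$$
the second in the sense of distributions. Hence $0\le R\le C_p\zeta$ and $R''\le C_p\zeta$.

The function $R$ is smooth outside a finite set. Indeed, for $r$ large and $(x,y)\notin[-r,r]^2$, the sign of (4.6) does not depend on $v$. Either both points have $|b|=6p$, or one lies in the bounded set $\{|b|<6p\}$ and the quadratic tail of $\ell$ at the other dominates. This part of $R$ is therefore smooth.

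On $[-r,r]^2\times[-1,1]$ the integrand is bounded and globally subanalytic, since it is built from semialgebraic functions and the exponential on a bounded interval. Comte, Lion and Rolin (2000) proved that the finite volumes of the fibres of a globally subanalytic family are given by a polynomial in globally subanalytic functions of the parameter and their logarithms. In one variable such a function is analytic outside a finite set. Applying this to the region under the graph proves the claim.

Now $R-C_p\zeta v^2/2$ is concave and $O_p(\zeta)$. On $[-\frac12,\frac12]$ its derivative, and the total variation of that derivative, are thus $O_p(\zeta)$. So $R$ has a point of smoothness where $|R'|+|R''|\le C_p\zeta$. On a small closed interval $I$ around that point, $R$ is smooth with $C^2$ norm at most $C_p\zeta$.

Extend $R|_I$ to $[-1,1]$ by its second-order Taylor polynomials at the ends of $I$. The extension $\tilde R$ satisfies $\|\tilde R\|_{C^2}\le C_p\zeta$ and $\operatorname{Lip}\tilde R''<\infty$.

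**Step 4: a fixed point.** By Step 3 and the definition of $M$, on $I$ we have
$$\frac1N\Big(\iint f-\bar\tau\int w\Big)=\mathcal G\kappa+E_\kappa+\frac{\tilde R}N-\frac{\bar\tau}N\int_K(w-w_0),\tag{4.8}$$
where $E_\kappa$ is defined on $[-1,1]$ and has size $C/p+C_p\zeta$. Changing variables from $y$ to $t$ gives
$$p^2e^{8p^2}\int_K(w-w_0)=\int e^{16t}\kappa+c_\kappa,\qquad|c_\kappa|\le C/p.\tag{4.9}$$
Consider the map
$$\kappa\mapsto-\mathcal S(E_\kappa+\tilde R/N,\ c_\kappa).$$
Choose $p$ large, then $\zeta$ small, then $b_0$ large. By (4.7), the map preserves the set of admissible $\kappa$ with $\operatorname{Lip}\kappa\le b_0$. This set is convex and compact in the uniform norm.

The map is continuous on it. Indeed, $c_\kappa$ and $E_\kappa(v)$ are continuous in $\kappa$ by dominated convergence. The uniform bound on $\operatorname{Lip}E_\kappa''$ and the Arzelà–Ascoli theorem upgrade this to continuity in $C^2$.

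Schauder's theorem gives a fixed point. At that point (4.9) vanishes, and then so does (4.8). We have found a target with $\tau(\sigma,2)=\bar\tau$ on a nondegenerate interval $[\sigma_-,\sigma_+]\subset(0,1)$.

As $\zeta\to0$, the set $L$ keeps a mass fraction bounded away from zero while its length diverges. We may therefore assume $\Sigma_\pi\ge2$. After a translation, $\mu_\pi=0$.

**Proof of (i).** Replacing $(\pi(x),\delta,\sigma)$ by $(r^{-1}\pi(x/r),\delta/r,r\sigma)$ leaves the acceptance rate at $\Lambda=2$ unchanged. Take $r<1$ so small that the new variance $\Sigma$ is less than $2$. Choose $\varepsilon_2=2-\Sigma$, $A_1=2$ and $\varepsilon_1<r\sigma_-$. Then $\Lambda_*=2$ and $[r\sigma_-,r\sigma_+]\subset\mathcal Z$. $\square$

**Proof of (ii).** Use the unscaled target, with $\varepsilon_1=\sigma_-$, $A_1=\sigma_+$ and $\varepsilon_2=2-A_1$. Put $Z_n=A_1-\Gamma_n\in[0,1]$. Then $|\tau(\theta_n)-\bar\tau|\le CZ_n$ and $S(\mu_n)-\Gamma_n\ge1$. By monotonicity, $\tilde\gamma_n=\gamma_n$.

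We have $Z_{n+1}^2\le(Z_n-\gamma_nH^\Gamma_{n+1})^2$. Summing, applying (4.3) and taking expectations gives
$$2\sum_{i\le n<j}\gamma_nEZ_n\le EZ_i^2+C\gamma_i+C\sum_{i\le n<j}\gamma_n^2.\tag{4.10}$$
Since $\gamma_n\to0$ and $\sum\gamma_n=\infty$, this implies $\liminf EZ_n=0$.

Fix a small $\epsilon>0$. There are arbitrarily large $i$ with $EZ_i^2+\gamma_i\le\epsilon^2$. For each, choose $j$ with $\epsilon^2\le\sum_{i\le n<j}\gamma_n^2\le2\epsilon^2$. By (4.10), and (4.3) for the first coordinate,
$$\Delta:=\sum_{i\le n<j}\gamma_n(\alpha_{n+1}-\bar\tau)=\mathcal M+\mathcal R,\qquad\mathcal M=\sum_{i\le n<j}m_{n+1},\quad E|\mathcal R|\le C\epsilon^2.$$

When the proposal is rejected, $m_{n+1}$ equals $\gamma_n\alpha_{n+1}$ plus an $\mathcal F_n$-measurable quantity. Therefore
$$E(m_{n+1}^2\mid\mathcal F_n)\ge\gamma_n^2\min_{t\in[0,1]}\int\big[(\alpha_{\theta_n}-t)^2(1-\alpha_{\theta_n})q_{\theta_n}\big](X_n,y)\,dy.$$
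The minimum is continuous in $(\theta_n,X_n)$. It is positive because $\alpha_\theta(x,\cdot)$ is continuous and takes every value in $(0,1]$. Since $(X_n)$ is tight, $E\mathcal M^2\ge c\epsilon^2$. Burkholder's inequality and (4.2) give $E\mathcal M^4\le C\epsilon^4$. By Hölder's inequality, $E|\mathcal M|\ge c\epsilon$.

Let $\varsigma=1$ if $\sigma_i$ is in the lower half of $[\varepsilon_1,A_1]$, and $\varsigma=-1$ otherwise. Then $E(\varsigma\mathcal M)=0$, so $E(\varsigma\mathcal M)^+=\frac12E|\mathcal M|$. The Paley–Zygmund inequality for $(\varsigma\mathcal M)^+$ and Markov's inequality for $\mathcal R$ give, for $\epsilon$ small enough,
$$P(\varsigma\Delta\ge c\epsilon)\ge c,$$
with $c$ independent of $i$ and $\epsilon$.

On this event, either $\sigma_n$ reaches the farther endpoint by time $j$, or $\varsigma(\sigma_j-\sigma_i)\ge\varsigma\Delta$. Hence $P(\sup_{n\ge i}|\sigma_n-\sigma_i|\ge c\epsilon)\ge c$ for arbitrarily large $i$. This rules out almost sure convergence. $\square$

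### 4.6 Two technical lemmas

**Lemma 4.5.** *Let $f:\mathbb R\times\mathbb R^m\to\mathbb R$ be Lipschitz and semiconcave, with $f(\cdot,0)=0$. Let $B$ be a matrix with $|e^{-tB}|\le Ce^{-t/2}$ for $t\ge0$. Let $\varphi_t(\xi)=(s_t,z_t)$ be the flow of $\dot s=f(s,z)$, $\dot z=-Bz$.*

*Then $W(\xi)=\lim_{t\to\infty}s_t$ exists and is invariant under the flow. On the strip $\{|z|\le1\}$ it is Lipschitz and satisfies $W(s,z)=s+O(|z|)$. There is a bounded Borel map $Q$ such that, on this strip,*
$$W(\xi')-W(\xi)\le Q(\xi)\cdot(\xi'-\xi)+C\,\omega(|\xi'-\xi|).$$

*Proof.* The bound $|f(s,z)|\le C|z|$ gives existence, invariance and $W=s+O(|z|)$.

Semiconcavity provides at each $\xi$ a supergradient $(a,b)$, meaning that
$$f(\xi')\le f(\xi)+(a,b)\cdot(\xi'-\xi)+C|\xi'-\xi|^2\quad\text{for all }\xi'.\tag{4.11}$$
Choose the one of least norm. It is a bounded Borel function of $\xi$. Taking $\xi'=(s+l,z)$ gives $-al\le C(|z|+l^2)$ for every real $l$, so $|a|\le C|z|^{1/2}$. In particular $f(\cdot,z)$ has Lipschitz constant at most $C|z|^{1/2}$.

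Take $\xi=(s,z)$ and $\xi'=(s',z')$ in the strip. Put $r=|\xi'-\xi|$ and $\Delta_t=s_t'-s_t$. Then $|\dot\Delta_t|\le Ce^{-t/4}(|\Delta_t|+r)$. Gronwall's lemma gives $|\Delta_t|\le Cr$ for all $t$, so $W$ is Lipschitz.

Let $(a_t,b_t)$ be the chosen supergradient at $\varphi_t(\xi)$, so that $|a_t|\le Ce^{-t/4}$. Define $R_t$ by
$$\dot\Delta_t=a_t\Delta_t+b_t\cdot e^{-tB}(z'-z)+R_t.$$
By (4.11), $R_t\le Cr^2$. By the preceding bounds, $|R_t|\le Cre^{-t/4}$. With $E_t=\exp\int_t^\infty a_{t'}\,dt'$,
$$W(\xi')-W(\xi)=E_0(s'-s)+\int_0^\infty E_t\,b_t\cdot e^{-tB}(z'-z)\,dt+\int_0^\infty E_tR_t\,dt.$$
The first two terms define $Q(\xi)\cdot(\xi'-\xi)$, and we set $Q=0$ off the strip. The weights $E_t$ are positive and bounded, so the last term is at most
$$C\int_0^\infty\min(r^2,re^{-t/4})\,dt\le C\omega(r).\qquad\square$$

**Lemma 4.6.** *Let $k$ be Lipschitz on $[-3,3]$ with $|k|\le C_0$. Let $F(t,v)=F_0(t)-cv$, where $0\le c\le18$, $F_0'\ge8$ and $\operatorname{Lip}F_0'\le\operatorname{Lip}k$. Suppose that $A(t,v)$, its first three $v$-derivatives and its Lipschitz constant in $t$ are bounded by $\epsilon$. Suppose also that $A(\pm3,\cdot)=0$, or that $F(\cdot,v)$ has a zero in $(-3,3)$ for every $v\in[-1,1]$. Then*
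$$G(v)=\int_{-3}^3A\min(1,e^F)k\,dt$$
*satisfies $\|G\|_{C^2[-1,1]}\le C\epsilon$ and $\operatorname{Lip}G''\le C\epsilon(1+\operatorname{Lip}k)$, where $C$ depends only on $C_0$.*

*Proof.* Let $t_v$ minimize $|F(\cdot,v)|$ on $[-3,3]$. It is Lipschitz in $v$, with constant at most $18/8$. Splitting the integral at $t_v$ and differentiating twice gives
$$G''(v)=\int_{-3}^3\big[\partial_v^2A+(c^2A-2c\,\partial_vA)\mathbf 1_{t<t_v}\big]\min(1,e^F)k\,dt-c^2\,\frac{A(t_v,v)k(t_v)}{F_0'(t_v)}.$$
The last term vanishes if $t_v=\pm3$. Both bounds follow from this formula and the corresponding expressions for $G$ and $G'$. $\square$
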